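\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{\bf Minimal dimension of observers approximating the minimum-energy attitude estimate from coupled velocity measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hua, Hamel and Samson proposed 27-state Riccati observers that estimate the attitude and velocity of a drone from inertial and magnetic sensors, two body-frame velocity components and the vertical inertial velocity. We determine how far these observers can be reduced in size or improved in accuracy. An observer has order $k$ if, on a finite horizon and for data within a small distance $\eta$ of noise-free data, it reproduces the minimum-energy estimate up to $O(\eta^{k+1})$. For block-scalar weights, as used by these authors, and a magnetic field that is neither vertical nor horizontal, the least dimension of an observer of order $k$ is exactly $\binom{k+7}{6}-1$. With unit gain factor their observers have order one, so they are minimal, and order two takes 83 states. If the gyrometer is modelled as noise-free, the least dimension is $21$ for $k=1$, $49$ for $k=2$, and $5(k+1)^2+5$ for $k\ge3$. In that model the coupling is the only obstruction: a finite-dimensional observer can be exact if and only if the body-frame or the inertial-frame velocity weight is a multiple of the identity, possibly zero.
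\end{abstract}

\section{Introduction}

A drone that accelerates needs velocity information to estimate its attitude. When the whole velocity is measured in one frame, observers with global or almost-global convergence are available \cite{HMH,MSHH,vG}. Hua, Hamel and Samson \cite{HHS} introduced the \emph{coupled} problem, in which two components are measured in the body frame and one in the inertial frame. They designed two Riccati observers, tuned them as Kalman--Bucy filters, and proved local exponential stability under observability conditions. They also argued that mixing the frames makes the design considerably harder. Later work has obtained almost-global stability from other partial velocity measurements under excitation conditions \cite{TBH1,TBH2}.

Each observer of \cite{HHS} has 27 states, six for the estimate and 21 for the Riccati matrix. We ask whether fewer states can give the same accuracy, how many are needed to do better, and whether the coupling has a provable cost. The benchmark is the minimum-energy estimate \cite{Mor,Hij}, that is, the least-squares fit of the model to all past data with the weights of the Riccati tuning. We compute exactly the least dimension $N_k$ of an observer that matches it to order $k$ in the noise amplitude, on a finite horizon.

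For the sensors and type of tuning of \cite{HHS}, and an oblique magnetic field, $N_1=27$ and $N_2=83$. With three equally weighted body-frame components instead, $6$ and $27$ states suffice. With a noise-free gyrometer model the contrast is stronger. Single-frame measurements then admit an exact finite-dimensional observer, whereas for the coupled sensors $N_k$ grows like $5k^2$. The lower bounds apply to all observers given by ordinary differential equations, including time-varying ones, and they hold for motions arbitrarily close to hover.

The closest earlier results are of two kinds. Truncated expansions of the optimal filter give upper bounds. See \cite{Kre15,BRS} for the minimum-energy estimate, \cite{Sac} for the quadratic truncation on Lie groups, and \cite{Kur} for stochastic filters. Our constructions use this truncation idea. On the other side, the estimation algebras of Brockett and Mitter have been used to exclude exact finite-dimensional filters, notably for the cubic sensor \cite{HMS}. See \cite{Hij} for the deterministic setting and \cite{KMH} for linear systems with unknown parameters. Our contribution is a lower bound that meets the upper bound at every order, together with the classification of velocity sensors. We know of no earlier dimension lower bound for the coupled problem.

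Section \ref{sec:pre} sets up the model and the benchmark. Section \ref{sec:design} constructs the observers, and Section \ref{sec:min} establishes their minimality. Section \ref{sec:num} evaluates the results for the tuning of \cite{HHS}. The lemmas are proved in the appendix.

\section{Preliminary material}\label{sec:pre}

\subsection{Notation}

$\bullet$ $e_1,e_2,e_3$ is the canonical basis of $\R^3$, $[a]_\times b=a\times b$, and $|a|_Q^2=a^\top Qa$. A matrix is \emph{scalar} if it is a multiple of the identity, possibly zero.

\noindent$\bullet$ The state is $X=(R,V)\in\mathrm{SO}(3)\times\R^3$, with $R$ the attitude and $V$ the body-frame velocity. The inertial velocity is $v=RV$.

\noindent$\bullet$ $\|\cdot\|$ is the uniform norm of a signal and $|\cdot|_F$ the Frobenius norm.

\noindent$\bullet$ The Poisson bracket of functions of $(x,p)$ is $\{h,h'\}=\partial_ph\cdot\partial_xh'-\partial_xh\cdot\partial_ph'$.

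\subsection{System equations and measurements}

With $\Omega$ and $a$ the gyrometer and accelerometer readings and $g>0$ the gravity constant,
\begin{equation}\label{sys}
\dot R=R[\Omega]_\times,\qquad \dot V=-[\Omega]_\times V+a+gR^\top e_3 .
\end{equation}
The magnetometer reading $y_m$ measures $R^\top m$, where the unit vector $m$ is assumed throughout not to be collinear with $e_3$. The velocity sensors are described by positive semidefinite weights $Q_B$ and $Q_I$. The reading $y_B$ measures the orthogonal projection of $V$ on the range of $Q_B$, and $y_I$ measures that of $v$ on the range of $Q_I$. The coupled sensors of \cite{HHS} measure $V_1,V_2,v_3$:
\begin{equation}\label{coupled}
Q_B=q_B\,\diag(1,1,0),\qquad Q_I=q_I\,\diag(0,0,1),\qquad q_B,q_I>0 .
\end{equation}
The \emph{data} $u=(\Omega,a,y_B,y_I,y_m)$ are piecewise continuous. We fix a prior state $\bar X=(\bar R,\bar V)$, a horizon $T>0$ and a number $\kappa>0$, all arbitrary.

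\begin{defi}
A \emph{flight} is a smooth solution $(R^\circ,V^\circ)$ of \eqref{sys} on $[0,T]$ that starts at $\bar X$ and satisfies $|\Omega|\le\kappa$ and $|\dot v|\le\kappa$. Its noise-free data are denoted by $u^\circ$.
\end{defi}

Small sensor errors and a small error on the initial state both produce data $u^\circ+\nu$ with $\|\nu\|$ small.

\subsection{Recalls of minimum-energy estimation}

Fix $s_R\ge0$ and $s_V,q_m,P_R,P_V>0$. A \emph{candidate} is a solution of
\[
\dot R=R[\Omega+\sqrt{s_R}\,d_R]_\times,\qquad \dot V=-[\Omega]_\times V+a+gR^\top e_3+\sqrt{s_V}\,d_V
\]
with $d=(d_R,d_V)\in L^2$. Its energy on $[0,t]$ is
\[
\frac{|R(0)-\bar R|_F^2}{4P_R}+\frac{|V(0)-\bar V|^2}{2P_V}+\int_0^t\big(\tfrac12|d|^2+\ell\big)\,ds,
\]
where
\[
\ell=\tfrac12|y_B-V|_{Q_B}^2+\tfrac12|y_I-RV|_{Q_I}^2+\tfrac{q_m}2|y_m-R^\top m|^2 .
\]
Let $\mathcal V(t,X)$ be the least energy of a candidate ending at $X$. The \emph{minimum-energy estimate} $X^*(t)$ minimises $\mathcal V(t,\cdot)$. This is the cost associated with the Riccati tuning
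\begin{equation}\label{tuning}
S=\diag(s_RI_3,s_VI_3),\qquad Q=\diag(Q_B,Q_I,q_mI_3),\qquad P(0)=\diag(P_RI_3,P_VI_3).
\end{equation}
The value $s_R=0$ models a noise-free gyrometer.

A \emph{centre} is a curve $\hat X=(\hat R,\hat V)$ written in the observer form of \cite{HHS}:
\begin{equation}\label{centre}
\dot{\hat R}=\hat R[\Omega-\sigma_R]_\times,\qquad \dot{\hat V}=-[\Omega]_\times\hat V+a+g\hat R^\top e_3-\sigma_V,\qquad \hat X(0)=\bar X .
\end{equation}
We put $\sigma=(\sigma_1,\sigma_2)=(-\hat R\sigma_R,\hat R\sigma_V)$. For the data $u^\circ+\nu$ the flight itself is a centre, and its $\sigma$ is an invertible linear function of the perturbation of $(\Omega,a)$. Around a centre we use the coordinates $x=(\lambda,w)$ and the notation
\[
E=\exp[\lambda]_\times=\hat RR^\top,\qquad w=\hat R(V-\hat V),\qquad \gamma=Ee_3,\qquad \delta=\gamma-e_3 .
\]
A candidate then satisfies
\[
\dot E=[\sigma_1-\sqrt{s_R}\hat Rd_R]_\times E,\qquad \dot w=g\delta+\sigma_1\times w+\sigma_2+\sqrt{s_V}\hat Rd_V .
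\]
Define $J(\lambda)$, with $J(0)=I_3$, so that $\dot E=[\omega]_\times E$ reads $\dot\lambda=J\omega$. The Hamiltonian of the problem is
\begin{equation}\label{ham}
H=\tfrac{s_R}2|J^\top p_\lambda|^2+\tfrac{s_V}2|p_w|^2+g\delta^\top p_w+p_\lambda^\top J\sigma_1+p_w^\top(\sigma_1\times w+\sigma_2)-\ell .
\end{equation}
We write $G(t,x)$ for $\mathcal V$ in these coordinates. Along a flight the linearised system is $\dot x=Ax$ with $Ax=(0,g\lambda\times e_3)$. Let $C(t)$ be the Jacobian in $x$ of the noise-free outputs, and let $P$ solve
\begin{equation}\label{cre}
\dot P=AP+PA^\top-PC^\top QCP+S .
\end{equation}
The next lemma collects standard regularity facts.

\begin{lem}\label{lem:reg}
Take a flight as centre and data $u^\circ+\nu$. For small $\|\nu\|$ and $x$ near $0$ the following hold, with neighbourhoods and constants independent of the flight and of $t\in[0,T]$.
\begin{enumerate}
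\item $G$ is smooth in $x$, jointly with any finite set of parameters on which the flight and $\nu$ depend smoothly. Each $x$-derivative is bounded and is within $O(\|\nu\|)$ of its value for $\nu=0$. For $\nu=0$ one has $G=\frac12x^\top P^{-1}x+O(|x|^3)$, and $P$, $P^{-1}$ are bounded.
\item $\partial_tG+H(x,\nabla G)=0$. Minimising candidates solve Hamilton's equations with $p=\nabla G$.
\item $X^*(t)$ is unique, is the only critical point of $G$ near $0$, and is within $O(\|\nu\|)$ of the flight.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:reg}.

\subsection{Order of an observer}

\begin{defi}
An \emph{observer of dimension $N$} is a system $\dot\xi=f(t,\xi,u)$, $\xi(0)=\xi_0$, $\hat X=h(t,\xi,u)$ on an $N$-dimensional manifold. The map $f$ is continuous and locally Lipschitz in $\xi$, and $h$ is arbitrary. Let $\varepsilon(\eta)$ be the supremum of $\mathrm{dist}(\hat X(t),X^*(t))$ over $t\le T$, all flights, and all data $u^\circ+\nu$ with $\|\nu\|\le\eta$. It is infinite if a solution fails to exist on $[0,T]$. The observer has \emph{order} $k\ge1$ if $\varepsilon(\eta)=O(\eta^{k+1})$ as $\eta\to0$. It is \emph{exact} if $\varepsilon(\eta)=0$ for some $\eta>0$. The least dimension of an observer of order $k$ is $N_k$.
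\end{defi}

Order one means that the first-order response along every flight is that of the Kalman--Bucy filter. The observer may depend on $\bar X$, $T$, $\kappa$ and the tuning, and functions of time cost no states.

\section{Observer design}\label{sec:design}

\subsection{Observers of any order}\label{sec:hier}

Take $X^*$ as centre and let $G_j$ be the homogeneous Taylor term of degree $j$ of $G$ at $x=0$, so that $G_1=0$. The terms of degree $1$ and of degree $j\ge2$ in $\partial_tG+H(x,\nabla G)=0$ give
\begin{equation}\label{hier}
\sigma=(\nabla^2G_2)^{-1}\nabla\ell|_{x=0},\qquad \dot G_j=\Xi_j(\hat X,u,\sigma,G_2,\dots,G_j)-\sigma^\top\nabla G_{j+1},
\end{equation}
where $\Xi_j$ is the term of degree $j$ of $-H(x,\nabla G_2+\dots+\nabla G_j)$. The \emph{truncated observer} integrates \eqref{centre} and \eqref{hier} for $2\le j\le k+1$, with $G_{k+2}$ replaced by zero. It is initialised with the Taylor terms of $G(0,\cdot)$. Its dimension is $6+\binom{k+7}6-7=\binom{k+7}6-1$.

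The observers of \cite{HHS} also have the form \eqref{centre}. They linearise the system at the current estimate, with attitude error $R\hat R^\top$ or $\hat R^\top R$, and integrate the resulting Riccati equation. Their innovation is the Kalman one multiplied by a gain factor.

\begin{lem}\label{lem:up}
The truncated observer has order $k$, whichever chart is used for $E$. It keeps this order if some coefficients are not integrated but are supplied by one of the following rules.
\begin{itemize}
\item[(R1)] A coefficient of degree $j$ that, for the true $G$, is a fixed smooth function of integrated coefficients of degree at most $j$ is replaced by this function.
\item[(R2)] A coefficient of degree $k+1$ that, for noise-free data, is the same function of time on all flights is replaced by this function.
\end{itemize}
The two observers of \cite{HHS}, with the tuning \eqref{coupled}, \eqref{tuning} and unit gain factor, have order one.
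\end{lem}

The proof is in Appendix \ref{app:up}.

For noise-free data one has $\sigma=0$, and $H$ depends on the flight only through $c=(R^\circ,v)$:
\begin{equation}\label{Hc}
\begin{split}
H_c={}&\tfrac{s_R}2|J^\top p_\lambda|^2+\tfrac{s_V}2|p_w|^2+g\delta^\top p_w-\tfrac12w^\top R^\circ Q_BR^{\circ\top}w\\
&-\tfrac12|E^\top w+(E^\top-I_3)v|_{Q_I}^2-\tfrac{q_m}2|Em-m|^2 .
\end{split}
\end{equation}
If $Q_B$ is scalar and $Q_I=0$, then $H_c$ does not depend on $c$. This is the trajectory independence familiar from invariant filtering \cite{BMR,BB}. Rule (R2) then removes all of $G_{k+1}$, so that
\begin{equation}\label{body}
N_k\le\tbinom{k+6}6-1\qquad(Q_B\text{ scalar},\ Q_I=0).
\end{equation}

\subsection{The case of a noise-free gyrometer}\label{sec:perfect}

Let $s_R=0$ and let $\dot Z=Z[\Omega]_\times$, $Z(0)=\bar R$. Along a candidate $U=ZR^\top$ is constant, and $v_Z=ZV$ obeys $\dot v_Z=f_U+\sqrt{s_V}Zd_V$ with $f_U=Za+gUe_3$. For fixed $U$ the problem is linear-quadratic. Hence, for all data and up to a term independent of $X$, one has $\mathcal V=\frac12v_Z^\top\Pi v_Z-b^\top v_Z+\varphi$ with
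\begin{equation}\label{lq}
\begin{aligned}
\dot\Pi&=-s_V\Pi^2+ZQ_BZ^\top+UQ_IU^\top,&\Pi(0)&=I_3/P_V,\\
\dot b&=-s_V\Pi b+\Pi f_U+ZQ_By_B+UQ_Iy_I,&b(0)&=\bar R\bar V/P_V,\\
\dot\varphi&=-\tfrac{s_V}2|b|^2+f_U^\top b-q_m(Zy_m)^\top Um,\quad&\varphi(0)&=-\mathrm{tr}\,U/(2P_R).
\end{aligned}
\end{equation}
Treat $\Gamma=UQ_IU^\top$ in the first line as a separate parameter. Then $\Pi$, $b$, $\varphi$ are polynomials of degrees at most $0$, $1$, $2$ in the nine entries of $U$. Their $6+30+55=91$ coefficients solve an ordinary differential equation with parameter $\Gamma$.

\medskip\noindent{\bf One scalar weight.} If $Q_I$ is scalar, $\Gamma$ is constant. The 91 coefficients and $Z$ then determine $X^*$, which gives an exact observer of dimension 94. If $Q_B$ is scalar, the same argument applies to $U^\top\Pi U$, $U^\top b$ and $\varphi$, because $U^\top ZQ_BZ^\top U=Q_B$ and $U^\top f_U=U^\top Za+ge_3$.

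\medskip\noindent{\bf Arbitrary weights.} Since $G$ is quadratic in $w$, rule (R1) removes all monomials of higher degree in $w$. Thus
\begin{equation}\label{cubic}
N_k\le M_k:=\tbinom{k+4}3+3\tbinom{k+3}3+6\tbinom{k+2}3-1 .
\end{equation}

\noindent{\bf $Q_I$ with exactly two distinct eigenvalues.} Here $\Gamma$ ranges over a surface. The Taylor polynomials of degree $k+1$ of the 91 coefficients at $\Gamma=Q_I$ solve a closed system. Write $U=\exp[\lambda]_\times$. These polynomials determine the Taylor polynomials of degree $k+1$ in $\lambda$ of the optimal $v_Z=\Pi^{-1}b$ and of the reduced cost $\varphi-\frac12b^\top\Pi^{-1}b$. By Lemma \ref{lem:reg} and $Z=R^\circ+O(\eta)$, this cost has a uniformly nondegenerate minimum at $\lambda=O(\eta)$. There the truncation changes its gradient by $O(\eta^{k+1})$. Using the critical point near $0$ of the truncated cost therefore gives order $k$, and
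\begin{equation}\label{quad}
N_k\le3+91\tbinom{k+3}2 .
\end{equation}

\noindent{\bf The coupled sensors \eqref{coupled}.} Rotate the inertial frame about $e_3$ so that $m_2=0$ and $m_1\ne0$. Apart from $\varphi(0)$ and the magnetometer term, $U$ enters \eqref{lq} only through $Ue_3$. For any centre $U=Z\hat R^\top E$, so
\begin{equation}\label{split}
G=G'(t,\gamma,w)-\alpha^\top Ee_1-\beta^\top Ee_2,
\end{equation}
where $G'$ is quadratic in $w$ and
\begin{equation}\label{ab}
\alpha=\hat RZ^\top\Big(\frac{e_1}{2P_R}+q_mm_1\int_0^tZy_m\,ds\Big),\qquad \beta=\frac{\hat RZ^\top e_2}{2P_R}.
\end{equation}
Use the chart $(\gamma_1,\gamma_2,\psi)$ given by $E=E_\gamma\exp(\psi[e_3]_\times)$. Here $E_\gamma$ is the shortest rotation from $e_3$ to $\gamma$, whose first two columns are $f_i=e_i-\gamma_i(\gamma+e_3)/(1+\gamma_3)$. Then
\[
\alpha^\top Ee_1+\beta^\top Ee_2=(\alpha^\top f_1+\beta^\top f_2)\cos\psi+(\alpha^\top f_2-\beta^\top f_1)\sin\psi ,
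\]
and $G$ has the following Taylor coefficients:
\begin{equation}\label{five}
\begin{array}{c|ccccc}
\text{monomial}&\psi&\psi^2&\psi\gamma_1&\psi\gamma_2&\psi\gamma_1^2\\ \hline
\text{coefficient}&\beta_1-\alpha_2&(\alpha_1+\beta_2)/2&-\beta_3&\alpha_3&-\beta_1/2
\end{array}
\end{equation}
Since $|\beta|$ is fixed and $\beta_2>0$ for small $\eta$, these five numbers are coordinates for $(\alpha,\beta)$. They thus determine every coefficient of a monomial containing $\psi$. The first one vanishes when the centre is $X^*$. For noise-free data $\hat R=Z$ and $Zy_m=m$, so $(\alpha,\beta)$ does not depend on the flight.

The observer integrates $\hat X$ and the coefficients of the monomials in $(\gamma_1,\gamma_2,w)$ of degree $2$ to $k+1$ that are at most quadratic in $w$. Their number is
\begin{equation}\label{count}
\tbinom{k+3}2+3\tbinom{k+2}2+6\tbinom{k+1}2-6=5(k+1)^2-5 .
\end{equation}
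It also integrates those coefficients in \eqref{five} whose degree is between $2$ and $k$. The other coefficients containing $\psi$ are supplied by (R2) if $k\le2$ and by (R1) if $k\ge3$. Therefore
\begin{equation}\label{upcoupled}
N_k\le5(k+1)^2-5+n_k,\qquad n_1=6,\quad n_2=9,\quad n_k=10\ \ (k\ge3).
\end{equation}

\section{Minimality analysis}\label{sec:min}

The two theorems below hold for every $\bar X$, $T>0$, $\kappa>0$ and $k\ge1$. In each lower bound, an observer of smaller dimension does not even satisfy $\varepsilon(\eta)=o(\eta^k)$.

\begin{thm}\label{th1}
Assume that $s_R>0$, that the sensors are \eqref{coupled}, and that $m$ is neither vertical nor horizontal. Then
\[
N_k=\binom{k+7}6-1 .
\]
\end{thm}

\begin{thm}\label{th2}
Assume that $s_R=0$ and that $m$ is not vertical. An exact finite-dimensional observer exists if and only if $Q_B$ or $Q_I$ is scalar, and then dimension 94 suffices. If neither is scalar, the following hold.
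\begin{enumerate}
\item If $Q_I$ has exactly two distinct eigenvalues, then $3k(k+1)+6\le N_k\le3+91\binom{k+3}2$.
\item If $Q_I$ has three distinct eigenvalues, then $N_k=M_k$, as defined in \eqref{cubic}.
\item For the sensors \eqref{coupled}, $N_1=21$, $N_2=49$, and $N_k=5(k+1)^2+5$ for $k\ge3$.
\end{enumerate}
\end{thm}

The idea is that past manoeuvres can set many Taylor coefficients of $G$ independently, and that the response of $X^*$ to later noise reveals them. An accurate observer must then have stored them.

To count these coefficients, consider the smooth germs at $(x,p)=0$ whose Taylor expansions start at degree at least two. They form a Lie algebra for the Poisson bracket. Let $\cL$ be the smallest subalgebra that contains all differences $H_c-H_{c'}$ with $c,c'\in\mathrm{SO}(3)\times\R^3$, contains all germs starting at degree at least $k+2$, and is stable under every $\{H_c,\cdot\}$. Write $\mathsf j$ for the Taylor polynomial of degree $k+1$, and put
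\[
D=\dim\{\mathsf jh:\ h\in\cL\text{ depends on $x$ only}\}.
\]

\begin{lem}\label{lem:lie}
Under the assumptions of Theorem \ref{th1}, $D=\binom{k+7}6-7$. In cases 1, 2, 3 of Theorem \ref{th2}, $D$ is at least $3k(k+1)$, $M_k-6$ and $5(k+1)^2-5$, respectively.
\end{lem}

\begin{lem}\label{lem:flights}
There are $T_1\in(0,T)$ and a smooth family of flights on $[0,T_1]$, indexed by $\theta$ near $0\in\R^D$, that all coincide near $T_1$ and for whose noise-free data the map $\theta\mapsto\mathsf jG(T_1,\cdot)$ is injective.
\end{lem}

\begin{lem}\label{lem:low}
Assume $Q_B\neq0$. Let $n=n_k$ if $s_R=0$ and the sensors are \eqref{coupled}, and let $n=6$ otherwise. Every observer with $\varepsilon(\eta)=o(\eta^k)$ has dimension at least $D+n$.
\end{lem}

These lemmas are proved in Appendices \ref{app:lie}, \ref{app:flights} and \ref{app:low}.

\medskip\noindent{\bf Proof of Theorems \ref{th1} and \ref{th2}.} The lower bounds follow from Lemmas \ref{lem:lie} and \ref{lem:low}. The upper bounds are given by Lemma \ref{lem:up} and by \eqref{cubic}, \eqref{quad} and \eqref{upcoupled}. The exact observer was built in Section \ref{sec:perfect}. An exact observer has every order, so none exists when $N_k\to\infty$. \hfill$\square$

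\begin{rem}
The role of the coupling can be read from the first line of \eqref{lq}. If either weight is scalar, a change of frame removes the unknown attitude $U$ from this Riccati equation. Otherwise there is one Riccati equation for each value of $UQ_IU^\top$. For the sensors \eqref{coupled}, this means one for each possible vertical axis.
\end{rem}

\begin{rem}
The lower bounds are not caused by poor observability. For $\bar X=(I_3,0)$ and small $\kappa$, every flight stays near hover and meets, on $[0,T]$, the inclination and slow-motion conditions of \cite[Lemma 3]{HHS}.
\end{rem}

\section{Numerical values}\label{sec:num}

The simulations of \cite{HHS} use $s_R=0.01$, $s_V=1$, $q_B=q_I=25$, $q_m=100$, $P_R=2$, $P_V=20$ and $m\approx(0.434,-0.0091,0.9008)$. Theorem \ref{th1} applies to these values. The table compares $N_k$ for the coupled sensors with the bounds obtained when $V_3$ is measured in place of $v_3$, with the same weight. The latter come from \eqref{body} and Theorem \ref{th2}.
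\[
\begin{array}{l|ccccc}
\text{order }k&1&2&3&4&5\\ \hline
V_1,V_2,v_3,\quad s_R>0&27&83&209&461&923\\
V_1,V_2,V_3,\quad s_R>0&\le6&\le27&\le83&\le209&\le461\\ \hline
V_1,V_2,v_3,\quad s_R=0&21&49&85&130&185\\
V_1,V_2,V_3,\quad s_R=0&\le6&\le27&\le83&\le94&\le94
\end{array}
\]
In the setting of the first row, the observers of \cite{HHS} with unit gain factor deviate from $X^*$ by $O(\eta^2)$. No observer with 26 states or fewer achieves $o(\eta)$, and none with 82 states or fewer achieves $o(\eta^2)$.

\section{Conclusions}

Under the assumptions of Theorem \ref{th1}, the Riccati observers of \cite{HHS} are as small as their accuracy allows, and gaining one order more than triples the dimension. With a noise-free gyrometer model, exact finite-dimensional estimation fails precisely when the velocity weights are anisotropic in both frames. These results concern the approximation of the minimum-energy estimate for small perturbations on a finite horizon. They do not bound the dimension needed for convergence alone, and we make no claim about the basins of attraction of the higher-order observers.

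\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

A candidate ending at $x$ at time $t$ is determined by $d$, through backward integration. The dynamics are affine in $d$ and have linear growth, so weak convergence of $d$ in $L^2$ implies uniform convergence of the candidates. The energy is thus coercive and weakly lower semicontinuous, and a minimiser exists.

The choice $d=0$ has energy $O(|x|^2+\|\nu\|^2)$. Every minimiser therefore satisfies $|x(0)|+\|d\|_{L^2}=O(|x|+\|\nu\|)$ and stays near the flight. Since $d$ is unconstrained, stationarity gives Hamilton's equations for \eqref{ham} with $p(0)=\nabla G(0,x(0))$.

For $\nu=0$ these equations have the solution $(x,p)=0$, with linearisation
\[
\dot x=Ax+Sp,\qquad\dot p=-A^\top p+C^\top QCx .
\]
By \eqref{cre} the relation $p=P^{-1}x$ is preserved. The matrices $P$ and $P^{-1}$ are bounded on $[0,T]$, uniformly over flights, as one sees by dropping the negative quadratic term from the Riccati equation of each. The differential of $x(0)\mapsto x(t)$ is the transition matrix of $A+SP^{-1}$, which is uniformly invertible. All derivatives of $H$ in $(x,p,\nu)$ are uniformly bounded near $0$.

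By the inverse function theorem with parameters, each small $x$ is the end point of exactly one extremal with small $x(0)$, and this extremal depends smoothly on $x$ and $\nu$. It must be the minimiser. The method of characteristics now gives items 1 and 2.

Finally, the least energy over all end points is $O(\|\nu\|^2)$, so every global minimiser ends at $x=O(\|\nu\|)$. Since $G$ is uniformly convex near $0$, item 3 follows. \hfill$\square$

\section{Proof of Lemma \ref{lem:up}}\label{app:up}

By Lemma \ref{lem:reg} and the implicit function theorem, $X^*$ is piecewise $C^1$, and the true Taylor terms satisfy \eqref{hier}. For $\nu=0$ one has $\sigma=0$, so the truncation has no effect. By continuous dependence on the data, for small $\eta\ge\|\nu\|$ the observer's solution exists on $[0,T]$ and stays within $O(\eta)$ of its value for $\nu=0$, uniformly over flights. Its vector field may be cut off away from these values. Both the true $\sigma$ and that of the observer are $O(\eta)$.

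Let $\Delta_1=\mathrm{dist}(\hat X,X^*)$, and for $j\ge2$ let $\Delta_j$ be the norm of the error on $G_j$. Then $\Delta_{k+2}=O(1)$. Since $\nabla\ell|_{x=0}=O(\eta)$, the error on $\sigma$ is $O(\Delta_1+\eta\Delta_2)$. Equations \eqref{centre} and \eqref{hier} give, for some constant $K$,
\begin{equation}\label{gron}
\Delta_j(t)\le K\int_0^t(\Delta_1+\dots+\Delta_j+\eta\Delta_{j+1})\,ds,\qquad1\le j\le k+1 .
\end{equation}
For $\eta\le1$ the sum $\Sigma=\sum_{j=1}^{k+1}\eta^{j-1}\Delta_j$ thus satisfies $\Sigma(t)\le K'\int_0^t\Sigma\,ds+K'\eta^{k+1}$. Gronwall's lemma gives $\Delta_1=O(\eta^{k+1})$.

When the rules are used, \eqref{gron} still bounds the errors on the integrated coefficients. A coefficient of degree $j$ supplied by (R1) has an error bounded by a multiple of the errors on integrated coefficients of degree at most $j$. One supplied by (R2) has error $O(\eta)$ and weight $\eta^k$ in $\Sigma$. The inequality for $\Sigma$ therefore persists.

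To first order, the error variables of the two observers of \cite{HHS} are mapped to $x$ by the orthogonal matrices $\diag(-I_3,\hat R)$ and $\diag(-\hat R,\hat R)$. After this change of variables, which preserves $S$ and $P(0)$, their innovation reads $\sigma=\hat P\,\nabla\ell|_{x=0}$ with $\hat P$ their Riccati matrix. For $\nu=0$ this matrix solves \eqref{cre}. Hence $\hat P=(\nabla^2G_2)^{-1}+O(\eta)$, and \eqref{gron} with $j=1$ gives $\Delta_1=O(\eta^2)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:lie}}\label{app:lie}

In all cases $Q_B$ is not scalar. Take two values of $R^\circ$ that differ by a quarter turn exchanging two eigendirections of $Q_B$ with distinct eigenvalues. By \eqref{Hc}, $\cL$ contains $(r^\top w)^2-(r'^\top w)^2$ for every orthonormal pair $r,r'$, and hence every traceless quadratic form in $w$. Comparing $v$, $-v$ and $0$ shows that $\cL$ also contains
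\begin{equation}\label{gen}
\phi_v^\top w\quad\text{and}\quad|(E^\top-I_3)v|_{Q_I}^2,\qquad\text{where }\phi_v=EQ_I(E^\top-I_3)v .
\end{equation}
If $h,h'\in\cL$ depend on $x$ only, then $\cL$ contains the product
\begin{equation}\label{prod}
h\circ h'=\{\{H_c,h\},h'\}=s_R(J^\top\nabla_\lambda h)\cdot(J^\top\nabla_\lambda h')+s_V\nabla_wh\cdot\nabla_wh' .
\end{equation}
Since $(w_1w_2)\circ(w_1w_2)=s_V(w_1^2+w_2^2)$, all quadratic forms in $w$ belong to $\cL$.

\medskip\noindent{\bf Case $s_R>0$.} For the sensors \eqref{coupled}, the functions \eqref{gen} are multiples of $(\delta^\top v)(\gamma^\top w)$ and $(\delta^\top v)^2$. Moreover
\[
\delta=(\lambda_2,-\lambda_1,0)+O(|\lambda|^2),\qquad\delta_3=-\tfrac12(\lambda_1^2+\lambda_2^2)+O(|\lambda|^3).
\]
Let $\cL_j$ be the space of terms of degree $j$ of the elements of $\cL$ that start at degree at least $j$. Then $\{\cL_i,\cL_j\}\subset\cL_{i+j-2}$.

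\emph{Degree two.} Put $y=(\lambda_1,\lambda_2,w_1,w_2,w_3)$, with conjugate variables $p_1,\dots,p_5$, and let $\chi$ be conjugate to $\lambda_3$. For a fixed $c$, the quadratic part of $H_c$ is
\[
H^{(2)}=\tfrac12\sum_{i=1}^5s_ip_i^2+\tfrac{s_R}2\chi^2+g(\lambda_2p_3-\lambda_1p_4)-W(y)+q_mm_3\lambda_3(m_1\lambda_1+m_2\lambda_2)-\tfrac{q_m}2(1-m_3^2)\lambda_3^2,
\]
with $s_i\in\{s_R,s_V\}$ and $W$ a quadratic form. The Lie algebra $\cL_2$ is stable under $\{H^{(2)},\cdot\}$. We list its elements in turn.
\begin{itemize}
\item By \eqref{gen} it contains $\lambda_i\lambda_j$ and $\lambda_iw_3$ for $i,j\le2$. It then contains $(\lambda_iw_3)\circ(w_3w_j)=s_V\lambda_iw_j$. So it contains all $y_iy_j$.
\item Modulo these, $\{H^{(2)},y_iy_j\}=s_ip_iy_j+s_jy_ip_j$. Taking $i=j$ gives $y_ip_i$. For $i\ne j$, the operator $\{y_ip_i,\cdot\}$ multiplies the two terms by $-1$ and $1$, and so separates them. This gives all $y_ip_j$.
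\item The operator $\{\sum y_ip_i,\cdot\}$ multiplies a monomial by its weight, defined as its degree in $y$ minus its degree in $p_1,\dots,p_5$. Applying it repeatedly to $H^{(2)}$ shows that each component of $H^{(2)}$ of nonzero weight lies in $\cL_2$. Weight $-2$ gives $\sum s_ip_i^2$, whose brackets with the $y_ip_j$ give all $p_ip_j$.
\item Weight $1$ gives $m_3\lambda_3(m_1\lambda_1+m_2\lambda_2)$, which is nonzero by the assumption on $m$. Its brackets with the $y_ip_j$ and $p_ip_j$ give all $\lambda_3y_i$ and $\lambda_3p_i$.
\item From $\{H^{(2)},\lambda_3w_3\}=s_R\chi w_3+s_V\lambda_3p_5$ we get $\chi w_3$, and then in the same way all $\chi y_i$ and $\chi p_i$.
\item For $r,r'\in\{\lambda_3,\chi\}$, the identity $\{rp_5,r'w_3\}=rr'+\{r,r'\}p_5w_3$ gives $rr'$.
\end{itemize}
Thus $\cL_2$ contains every quadratic form in $(x,p)$.

\emph{Higher degrees.} We use the known fact that the quadratic Hamiltonians and one cubic generate all polynomials (see \cite{LB} for its quantum version). Here is the argument. Let $0\ne h\in\cL_j$ and let $r$ be a linear form. The operator $\{r,\cdot\}$ is a constant directional derivative that annihilates $r$, and $\{r^2,\cdot\}=2r\{r,\cdot\}$. Applying the latter $j$ times to $h$ gives a multiple of $r^j$, which is nonzero for $r$ in a dense open set. These powers span the forms of degree $j$. So $\cL_j$ contains all of them as soon as it is nonzero.

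Now $\delta_3\gamma^\top w\in\cL$ starts with a nonzero cubic term, so $\cL_3$ is full. Since $\{p_1^3,y_1^j\}\neq0$, induction shows that every $\cL_j$ is full. Hence $\cL$ contains all germs starting at degree at least two, and $D=\binom{k+7}6-7$.

\medskip\noindent{\bf Case $s_R=0$.} Put $\pi=p_w+g\delta/s_V$ and $\Gamma=EQ_IE^\top$. Then $s_Vw^\top\pi=\{H_c,|w|^2/2\}\in\cL$. For $c=(I_3,0)$,
\[
H_c=\tfrac{s_V}2|\pi|^2-\tfrac12w^\top(Q_B+\Gamma)w+(\text{a function of }\lambda).
\]
The operator $\{w^\top\pi,\cdot\}$ multiplies these three terms by $-2$, $2$ and $0$. Applying it once and twice yields $w^\top\Gamma w\in\cL$.

Let $\mathcal S$ be the space of symmetric matrix germs $M(\lambda)$ with $w^\top Mw\in\cL$. It contains $\Gamma$ and the constant symmetric matrices. By \eqref{prod} it is closed under $M*M'=MM'+M'M$. For constant symmetric $L$ it is then closed under $M\mapsto LML$, because $2LML=L*(L*M)-L^2*M$. Taking $L=rr^\top$ gives $(r^\top\Gamma r)rr^\top\in\mathcal S$. A second application gives $(r^\top\Gamma r)r'r'^\top\in\mathcal S$ for all $r,r'\in\R^3$.

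Let $\mathcal A$ be the set of scalar germs $\mu(\lambda)$ such that $\mu L\in\mathcal S$ for every constant symmetric $L$. It is an algebra, since $(\mu I_3)*(\mu'L)=2\mu\mu'L$. It contains $1$, the entries of $\Gamma$, and all germs starting at degree at least $k$. In an eigenbasis of $Q_I$, with eigenvalues $q_i$, the differential of $\Gamma$ at $0$ has off-diagonal entries $\pm(q_i-q_j)\lambda_l$, where $\{i,j,l\}=\{1,2,3\}$. Its rank is therefore 2 in case 1 of Theorem \ref{th2} and 3 in case 2.

In case 1, $\mathcal A$ contains two functions that vanish at $0$ and have independent differentials. Their monomials of degree at most $k-1$, multiplied by the six $w_iw_j$, give $D\ge6\binom{k+1}2=3k(k+1)$.

In case 2 put $\rho=\lambda$. In case 3 put $\rho=(\gamma_1,\gamma_2)$, and note that $\gamma_1\gamma_3$ and $\gamma_2\gamma_3$, which are entries of $\Gamma/q_I$, are local coordinates for $\gamma$. In both cases $\mathcal A$ contains all germs of functions of $\rho$.

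By \eqref{prod}, if $\phi(\lambda)^\top w\in\cL$ and $M\in\mathcal S$, then $(M\phi)^\top w\in\cL$. Products of symmetric matrices span all matrices. Hence $\mu\,(\phi_v)_iw_j\in\cL$ for all $\mu\in\mathcal A$ and all $v,i,j$. The functions $(\phi_v)_i$ generate the ideal of germs of $\rho$ that vanish at $0$. In case 2 this holds because $\phi_v=-Q_I(\lambda\times v)+O(|\lambda|^2)$ and $Q_I$ has rank at least two. In case 3 it holds because $\phi_v=q_I(\delta^\top v)\gamma$.

So $\cL$ contains $\mu w_j$ for every nonconstant monomial $\mu$ in $\rho$. It also contains $(\mu w_1)\circ(\mu'w_1)=s_V\mu\mu'$ for any two such monomials. Altogether it contains every monomial in $(\rho,w)$ of degree at least two that is at most quadratic in $w$. Counting those of degree at most $k+1$ gives $M_k-6$ in case 2 and \eqref{count} in case 3. \hfill$\square$

\section{Proof of Lemma \ref{lem:flights}}\label{app:flights}

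Let $\mathcal J$ be the space of polynomials in $x$ with terms of degree $2$ to $k+1$. A germ $h$ starting at degree at least two defines the vector field $Y_h(F)=-\mathsf j\,h(x,\nabla F)$ on $\mathcal J$. Its differential sends $F'$ to $-\mathsf j(\partial_ph\cdot\nabla F')$. In the bracket of two such fields the terms containing $\nabla^2F$ cancel, leaving $[Y_h,Y_{h'}]=Y_{\{h,h'\}}$. If $h$ depends on $x$ only, $Y_h$ is the constant field $-\mathsf jh$.

Parametrise $(R^\circ,v)=(\exp([c']_\times)\bar R,\ \bar R\bar V+c'')$ and write $c=(c',c'')\in\R^6$. For noise-free data, $F=\mathsf jG$ solves
\begin{equation}\label{jet}
\dot F=Y_{H_{c(t)}}(F).
\end{equation}
This equation is analytic in $(c,F)$. It has a solution on $[0,T]$ for every bounded measurable $c$: the quadratic part is given by \eqref{cre}, and each higher part solves a linear equation forced by the lower ones.

\emph{Piecewise constant motions.} This step is Krener's accessibility argument \cite{Kre74}. On $\R\times\mathcal J$, the Lie algebra generated by the fields $(1,Y_{H_c})$ contains $(0,Y_h)$ for all $h\in\cL$. Its rank is thus at least $D+1$ everywhere.

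Start from $(0,F(0))$. Suppose that following $i\le D$ of these fields in succession embeds an open set of positive durations with sum less than $T/2$. The fields cannot all be tangent to the image, since their brackets would be tangent too. Following a transversal one for a short time gives an embedding with $i+1$ durations. Continue up to $i=D+1$, and fix the sum $T_1$ of the durations. Then $F(T_1)$ is an immersion of the remaining $D$ durations. For a suitable linear map $L:\mathcal J\to\R^D$, the map $LF(T_1)$ is a diffeomorphism of a small closed ball of durations onto its image.

\emph{Smooth motions.} Mollify these controls and multiply them by a cut-off vanishing near $0$ and $T_1$. The new family is smooth in time and in the durations, bounded, and as close to the old one in $L^1$ as we wish, uniformly on the ball. The map $LF(T_1)$ then changes uniformly little. By invariance of the Brouwer degree its image still contains an open set, so by Sard's theorem it has a regular point. Hence there are $c_0,\dots,c_D\in C_c^\infty((0,T_1);\R^6)$ such that, for $c=\tau c_0+\sum_{i=1}^D\theta_ic_i$, the number
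\[
\det\partial_\theta\big(LF(T_1)\big)\big|_{\theta=0}
\]
is nonzero at $\tau=1$.

\emph{Slow motions.} This determinant is analytic in $\tau\in\R$, so it is nonzero for some arbitrarily small $\tau$. For such $\tau$ and small $\theta$, the motions satisfy $|\Omega|\le\kappa$ and $|\dot v|\le\kappa$. They are flights with $a=R^{\circ\top}(\dot v-ge_3)$, they coincide near $T_1$, and $\theta\mapsto F(T_1)$ is injective. \hfill$\square$

\section{Proof of Lemma \ref{lem:low}}\label{app:low}

\noindent{\bf Step 1: a common continuation.} Take the flights of Lemma \ref{lem:flights}, a time $T_2\in(T_1,T)$, and a nonzero $r$ in the range of $Q_B$. Continue all flights by one slow motion such that, inside each of $(T_1,T_2)$ and $(T_2,T)$, the vector $R^\circ r$ passes twice through each of three linearly independent values. Arbitrarily small rotations suffice. Along $\dot x=Ax$ the vector $w$ is affine in time. On either interval we therefore have
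\begin{equation}\label{obs}
\dot x=Ax,\quad Q_BR^{\circ\top}w\equiv0\quad\Longrightarrow\quad w\equiv0,\quad\lambda\times e_3=0 .
\end{equation}
We use the flights as centres. By uniqueness for \eqref{jet}, the noise-free map $\theta\mapsto\mathsf jG(T_2,\cdot)$ is still injective.

\medskip\noindent{\bf Step 2: coefficients moved by past noise.} Let $\Lambda\in\R^n$ list the six components of $\nabla G(T_2,0)$. If $s_R=0$ and the sensors are \eqref{coupled}, add the coefficients in \eqref{five} of degree between $2$ and $k$. All entries of $\Lambda$ have degree between $1$ and $k$, and for noise-free data they do not depend on $\theta$. We claim that the derivative of $\Lambda$ with respect to perturbations supported in $[T_1,T_2)$ is onto.

Let $\nu_y$ be the perturbation of the outputs. By Lemma \ref{lem:reg}, the first variation $\varrho$ of $\nabla G(t,0)$ satisfies
\[
\dot\varrho=-(A+SP^{-1})^\top\varrho-P^{-1}\sigma-C^\top Q\nu_y .
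\]
Since $\sigma$ is arbitrary, the claim holds when $n=6$.

In the remaining case we use \eqref{ab}. Perturbing $\Omega$ moves $Z(T_2)$ in any direction, and so moves $\beta$ in any direction tangent to its sphere. Perturbing $y_m$ moves $\alpha$ arbitrarily and fixes $\beta$. Perturbing $a$ and $y_B$ fixes both $\alpha$ and $\beta$. A vector orthogonal to all values of $\varrho(T_2)$ obtained in this last way is the end point of a solution of $\dot x=(A+SP^{-1})x$ on $[T_1,T_2]$ along which $Q_BR^{\circ\top}w$ and the velocity part of $P^{-1}x$ vanish. As $s_R=0$, this gives $SP^{-1}x=0$, and \eqref{obs} shows that $x$ points in the $\psi$ direction. These perturbations therefore move the gradient in $(\gamma_1,\gamma_2,w)$ arbitrarily. With \eqref{five}, this proves the claim.

Choose such perturbations $\nu_z$, linear in $z\in\R^n$, with $\partial_z\Lambda=I_n$ at $(\theta,z)=0$. Since $\Lambda(\theta,0)$ is constant, there is $\theta_0>0$ such that
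\begin{equation}\label{sep}
|\Lambda(\theta,z)-\Lambda(-\theta,-z)|\ge|z|\qquad\text{for }|\theta|\le\theta_0\text{ and small }z .
\end{equation}

\noindent{\bf Step 3: probing by future noise.} For $\zeta\in\R^6$, add to the outputs the perturbation $C(t)e^{A(t-T_2)}\zeta$ on $[T_2,T]$. Let $x_s(\theta,z,\zeta)$ be the position at time $T_2$ of the candidate of least energy on $[0,T]$. This function is smooth and $x_s(\theta,0,0)=0$. We claim that $\partial_\zeta x_s(\theta,0,0)$ is invertible.

Let $(x,p)$ be the first variation of the extremal in the direction $\zeta$, and put $e=x-e^{A(t-T_2)}\zeta$. On $[T_2,T]$,
\[
\dot e=Ae+Sp,\qquad\dot p=-A^\top p+C^\top QCe,\qquad p(T_2)=P^{-1}x(T_2),\qquad p(T)=0 .
\]
If $x(T_2)=0$, then $p$ vanishes at both ends. Integrating $\frac d{dt}p^\top e=|p|_S^2+|Ce|_Q^2$ gives $Sp\equiv0$ and $QCe\equiv0$. By \eqref{obs}, the velocity part of $e$ vanishes and its attitude part is parallel to $e_3$. The magnetometer rows of $C$ make it parallel to $m$ as well. So $e=0$ and $\zeta=-e(T_2)=0$, which proves the claim.

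By the implicit function theorem, for $|\theta|\le\theta_0$ and small $z$, every small $x$ equals $x_s(\theta,z,\zeta)$ for some $\zeta=O(|x|+|z|)$.

\medskip\noindent{\bf Step 4: two pasts with the same observer state.} Suppose that an observer of dimension $N<D+n$ has $\varepsilon(\eta)=o(\eta^k)$. Its state $\xi(T_2)$ is continuous in $(\theta,z)$. After reducing $\theta_0$, it lies in a single chart for small $z$. The Borsuk--Ulam theorem states that a continuous map from a sphere of dimension at least $N$ to $\R^N$ identifies two antipodal points. We use it as is done for nonlinear widths \cite{DHM}. For every small $\eta>0$ it gives $(\theta,z)$ with
\[
|\theta|^2/\theta_0^2+|z|^2/\eta^2=1
\]
such that the two pasts $\pm(\theta,z)$ produce the same $\xi(T_2)$. Let $G^\pm$ be their functions $G(T_2,\cdot)$.

For each $\zeta$ the two data sets agree after $T_2$, so the observer returns the same estimate at time $T$. The two minimum-energy estimates at $T$ thus differ by $o((|z|+|\zeta|)^k)$, uniformly in $\theta$. Integrate Hamilton's equations backward from these two points with $p(T)=0$. The equations are the same on $[T_2,T]$. The resulting points $(x_s^\pm,\nabla G^\pm(x_s^\pm))$ therefore also differ by $o((|z|+|\zeta|)^k)$. Since $\nabla G^-$ is uniformly Lipschitz, Step 3 gives
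\begin{equation}\label{close}
\nabla(G^+-G^-)(x)=o\big((|x|+|z|)^k\big),
\end{equation}
uniformly over these pairs of pasts.

If $z=0$ for some small $\eta$, then $\theta\ne0$ and \eqref{close} gives $\mathsf jG^+=\mathsf jG^-$. This contradicts Step 1.

Otherwise $z\neq0$, and $z\to0$ as $\eta\to0$. On the ball $|x|\le|z|$, the function $\nabla(G^+-G^-)$ differs from its Taylor polynomial of degree $k$ by $O(|z|^{k+1})$. By \eqref{close} this polynomial is $o(|z|^k)$ on the ball. Rescaling to the unit ball shows that the coefficients of degree $j$ of $G^+-G^-$ are $o(|z|^{k+1-j})$ for $1\le j\le k$. In particular $\Lambda(\theta,z)-\Lambda(-\theta,-z)=o(|z|)$, which contradicts \eqref{sep}. \hfill$\square$

\end{document}
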